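# The capacity of deep stochastic binary neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much information a fully connected network with stochastic $\pm1$ weights and sign neurons can carry through many layers, when the means of its weights are arbitrary. Let $\sigma$ be the root mean square of these means. For independent random means, mean field theory predicts that correlations decay by the factor $\chi=2\sigma^2/\pi$ per layer. We prove that for the best means, $\chi$ limits the usable width instead of the depth. For every $\sigma>0$, a network of width $N$ can carry a number of bits proportional to $N$ through exponentially many layers. As $\sigma\to0$, the optimal rate is $(1+o(1))\,\chi\ln(1/\sigma)$ nats per neuron. The upper bound holds for all means and biases, including trained ones. The lower bound is attained by a data-independent random initialisation in which every mean is $\pm\sigma$ and adjacent layers are coupled. The same rate is the sharp threshold for the memory of the computations that such a network can perform.

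## 1 Introduction

Networks with binary weights and neurons are cheap to run, but they have no useful derivatives. One response is to make each weight a random sign and optimise its mean through a continuous surrogate (Soudry et al., 2014; Baldassi et al., 2018; Shayer et al., 2018). The network that is deployed is still binary, so its limits apply whichever surrogate was used.

Stamatescu et al. (2020) wrote the stochastic network as a Markov chain and applied the signal propagation theory of Poole et al. (2016) and Schoenholz et al. (2017). They found that deep surrogates need means initialised near $\pm1$, and that the fully binary network has no critical initialisation at all. Blumenfeld et al. (2019) likewise bounded the slope of the correlation map of sign networks by $2/\pi$ at its stable fixed point. Both analyses assume independent random parameters, and Stamatescu et al. note that a trained network will behave differently. This leaves open whether the loss of signal belongs to the model or only to its initialisation.

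Existing work on noisy computation does not settle the question. The contraction bounds of Evans & Schulman (1999) and Zhou et al. (2021) concern noisy gates or neurons. On wide dense layers they are vacuous or give factors exponentially close to one. The reliable constructions of von Neumann (1956), Taylor (1968), Chaudhuri & Fiete (2019) and Zlokapa et al. (2022) use sparse wiring and small noise. A $\pm1$ weight cannot be switched off, and a weight of mean zero is the noisiest of all. A bundle of repeated neurons therefore needs about $\sqrt N$ members to be read directly, so plain repetition carries only $O(\sqrt N)$ bits. Even for memories made of sparse noisy gates, Varshney (2015) reports a large gap between upper and lower bounds on capacity.

This paper makes three contributions.

- **An upper bound for all parameters.** After $2\ln(1/\sigma)$ layers, no wide network retains more than $\chi(\ln(1/\sigma)+O(1))$ nats per neuron about its input.
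- **A matching initialisation.** With coupled layers and all means equal to $\pm\sigma$, this rate is attained to leading order, up to a depth exponential in the width.
- **A sharp threshold for computation.** Programs whose memory is below this rate can be run reliably. Some programs just above it cannot be run at any depth.

A network with means $\sigma W$, where $W$ is a sign matrix, is the deterministic network $W$ with each weight flipped with probability $(1-\sigma)/2$. The results therefore also show that binary networks can tolerate any weight error rate below $1/2$ at a constant-factor cost in width. They give the asymptotically exact factor as the error rate approaches $1/2$.

**Paper outline:** Section 2 defines the model and its capacity. Section 3 recalls the theory for independent means and presents the three results. Section 4 discusses their scope. The longer derivations are in the appendices.

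## 2 Stochastic binary neural networks

### 2.1 The model and its capacity

A network of width $N$ and depth $L$ is the Markov chain on $\{\pm1\}^N$ given by
$$
x^\ell=\operatorname{sign}\big(N^{-1/2}S^\ell x^{\ell-1}+b^\ell\big),\qquad \ell=1,\dots,L,
$$
with $\operatorname{sign}(0)=1$. Its parameters are the means $M^\ell_{ij}\in[-1,1]$ and the biases $b^\ell_i\in\mathbb R$. Given these, the weights $S^\ell_{ij}\in\{\pm1\}$ have means $M^\ell_{ij}$ and are independent of each other and of the input.

**Definition 1:** *A network has polarisation at most $\sigma$ if $\frac1N\sum_j(M^\ell_{ij})^2\le\sigma^2$ for all $\ell$ and $i$. The capacity is*
$$
\mathcal C_{N,L}(\sigma)=\frac1N\sup I(x^0;x^L),
$$
*where the supremum is over all such networks and all laws of $x^0$.*

Information is measured in nats. The receiver knows the parameters but not the sampled weights, as is the case for any later layer of the network. Throughout,
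$$
\phi(t)=\operatorname{erf}(t/\sqrt2),\qquad \kappa=\phi'(0)=\sqrt{2/\pi},\qquad \chi=\kappa^2\sigma^2,\qquad \Lambda=\ln(1/\sigma).
$$
The letters $C,c$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, are absolute unless a dependence is indicated. In the constructions we first fix an accuracy $\delta$, then take $\sigma$ small, and then take $N$ large.

### 2.2 The response of a neuron

We use the central limit theorem only conditionally on the previous layer, so no assumption on correlations between neurons is needed.

**Claim 1:** *Let $\xi_1,\dots,\xi_N$ be independent signs with means $\mu_j$, where $\frac1N\sum_j\mu_j^2\le\sigma^2\le\frac14$. Put*
$$
F(\mu)=\mathbb E\operatorname{sign}\Big(b+N^{-1/2}\sum_j\xi_j\Big),\quad t=b+N^{-1/2}\sum_j\mu_j,\quad \Sigma=1-\frac1N\sum_j\mu_j^2 .
$$
*Then $F=\phi(t/\sqrt\Sigma)+O(N^{-1/2})$. If $N\ge\sigma^{-4}$, then*
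$$
F=\phi(t)+O(\sigma^2),\qquad \sqrt N\,\partial F/\partial\mu_j=\phi'(t)+O(\sigma^2).
$$

*Proof:* The first estimate is the Berry–Esseen theorem. Next, $F$ is affine in $\mu_j$ with slope $\mathbb P(-1\le Y<1)$, where $Y=b\sqrt N+\sum_{k\ne j}\xi_k$. Exactly one point $y$ of the lattice supporting $Y$ lies in this interval. The local limit theorem for sums of independent Bernoulli variables (see Pitman, 1997) gives
$$
\mathbb P(Y=y)=v^{-1/2}\phi'\big((y-\mathbb EY)/\sqrt v\big)+O(1/v),\qquad v=\operatorname{Var}Y.
$$
Hence $\sqrt N\,\partial F/\partial\mu_j=\Sigma^{-1/2}\phi'(t/\sqrt\Sigma)+O(N^{-1/2})$. Replacing $\Sigma$ by $1$ costs $O(\sigma^2)$ in both estimates, uniformly in $t$. ∎

## 3 Signal propagation theory for arbitrary means

### 3.1 Independent means

Suppose the means are independent and centred with variance $\sigma^2$, and the biases vanish. In mean field theory, the overlap $\rho$ of two independently sampled runs evolves by $\rho\mapsto\frac2\pi\arcsin(\sigma^2\rho)$. The slope at the fixed point $0$ is $\chi<1$.

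The number $\chi$ has a second interpretation, which guides the proofs. The squared singular values of $M^\ell/\sqrt N$ sum to at most $\sigma^2N$, and for small $\sigma$ a neuron has slope at most about $\kappa$. A layer thus has a total squared gain of $\chi N$ to distribute. Independent means spread it over all $N$ directions. One could instead give unit gain to $\chi N$ directions. Along each of these the signal can be about $1/\sigma$ times the noise, which suggests $\chi N\Lambda$ nats in total.

### 3.2 An upper bound for all means and biases

**Theorem 1:** *For $0<\sigma\le1/e$, $N\ge2$ and $L\ge2\Lambda$,*
$$
\mathcal C_{N,L}(\sigma)\le\chi(\Lambda+C)+CN^{-1/2}\ln N .
$$

We describe the fields of successive layers with increasing accuracy, and bound the information that each refinement costs. This is an information-theoretic version of the volume argument for attractors of Douady & Oesterlé (1980). The single step uses reverse water-filling (Cover & Thomas, 2006).

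**Claim 2:** *Let $Y$ be a square-integrable random vector, $A$ a matrix, and $\lambda>0$. There is a channel from $Y$ to a vector $W$ such that*
$$
I(Y;W)+\frac{\mathbb E\|AY-W\|^2}{2\lambda}\le\|A\|_F\sqrt{\frac{\mathbb E\|Y\|^2}{e\lambda}} .
$$

*Proof:* Let $Q=\mathbb EYY^\top$. Let $\gamma_k$ be the eigenvalues of $AQA^\top$, and $U_k$ the coordinates of $AY$ in its eigenbasis. If $\gamma_k\le\lambda$, put $W_k=0$. Otherwise put
$$
W_k=\rho_kU_k+\sqrt{\rho_k\lambda}\,Z_k,\qquad \rho_k=1-\lambda/\gamma_k,
$$
with independent standard Gaussians $Z_k$. Such a coordinate has mean square error $\lambda$. By the capacity formula for parallel Gaussian channels, it contributes at most $\frac12\ln(\gamma_k/\lambda)$ to the information.

With $t_k=\sqrt{\gamma_k/\lambda}$, coordinate $k$ therefore costs at most $t_k^2/2$ if $t_k\le1$, and $\ln t_k+\frac12$ otherwise. Both are at most $t_k/\sqrt e$. Finally, $\sum_k\sqrt{\gamma_k}$ is the nuclear norm of $AQ^{1/2}$, which is at most $\|A\|_F\sqrt{\operatorname{tr}Q}$. ∎

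*Proof of Theorem 1:* Put $A_\ell=M^\ell/\sqrt N$ and $h^\ell=A_\ell x^{\ell-1}+b^\ell$, so that $\|A_\ell\|_F^2\le\sigma^2N$. By Claim 1, the conditional mean $\bar x^\ell=\mathbb E[x^\ell\mid x^{\ell-1}]$ satisfies
$$
\|\bar x^\ell-\Psi_\ell(h^\ell)\|\le C,\qquad \Psi_\ell(h)_i=\phi\Big(h_i\big/\sqrt{\Sigma^\ell_i}\Big).
$$
Here $\Sigma_i^\ell=1-\frac1N\sum_j(M_{ij}^\ell)^2$ does not depend on $x^{\ell-1}$. The map $\Psi_\ell$ is Lipschitz with constant $\kappa/\sqrt{1-\sigma^2}$.

Write $x^{<\ell}=(x^0,\dots,x^{\ell-1})$ and $D=\chi N/(1-\sigma^2)$. Define
$$
J_\ell(\lambda)=\inf_V\Big\{I(V;x^{<\ell})+\frac{\mathbb E\|h^\ell-V\|^2}{2\lambda}\Big\},
$$
where $V$ is generated from $x^{<\ell}$ and independent randomness. Claim 2 gives $J_1(\lambda)\le\sigma N/\sqrt{e\lambda}$. We show that
$$
J_{\ell+1}(\lambda)\le J_\ell(e\lambda)+\frac D2+\frac{\sigma^2N}{2\lambda}+C\sqrt{N/\lambda}. \tag{1}
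$$

Take $V$ admissible for $J_\ell$. Put $\Delta=\mathbb E\|h^\ell-V\|^2$ and $Y=\bar x^\ell-\Psi_\ell(V)$, so that
$$
(\mathbb E\|Y\|^2)^{1/2}\le\kappa\sqrt{\Delta/(1-\sigma^2)}+C.
$$
Conditionally on $V$, apply Claim 2 to $Y$ and $A_{\ell+1}$. Set $V'=b^{\ell+1}+A_{\ell+1}\Psi_\ell(V)+W$. The chain rule gives
$$
I(V';x^{<\ell+1})\le I(V;x^{<\ell})+I(Y;W\mid V).
$$
Moreover,
$$
h^{\ell+1}-V'=A_{\ell+1}(x^\ell-\bar x^\ell)+(A_{\ell+1}Y-W).
$$
Given $(x^{<\ell},V,W)$, the coordinates of $x^\ell-\bar x^\ell$ are independent and centred. So the two terms are orthogonal, and the first has mean square at most $\sigma^2N$. Claim 2 and Jensen's inequality now give
$$
J_{\ell+1}(\lambda)\le I(V;x^{<\ell})+\sqrt{\frac{D\Delta}{e\lambda}}+\frac{\sigma^2N}{2\lambda}+C\sqrt{N/\lambda}.
$$
Since $\sqrt{D\Delta/(e\lambda)}\le D/2+\Delta/(2e\lambda)$, this proves (1).

Next take $V$ admissible for $J_k$. The neurons of layer $k$ are independent given $(x^{<k},V)$, so
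$$
I(x^0;x^k)\le I(V;x^{<k})+\sum_iI(x^{<k};x^k_i\mid V).
$$
Replace $x_i^k$ by $\operatorname{sign}(h^k_i+\sqrt{\Sigma^k_i}\,Z)$, with $Z$ an independent standard Gaussian. Conditional probabilities change by $O(N^{-1/2})$. By continuity of the binary entropy, the $i$th summand changes by $O(N^{-1/2}\ln N)$. The new summand is at most the information in the underlying Gaussian channel, which is at most $\mathbb E(h_i^k-V_i)^2/(2\Sigma_i^k)$. As $\Sigma_i^k\ge\frac12$,
$$
I(x^0;x^k)\le J_k(\tfrac12)+C\sqrt N\ln N .
$$

Iterating (1), and summing the two geometric series, gives
$$
J_k(\tfrac12)\le\sqrt2\,\sigma Ne^{-k/2}+\frac{(k-1)D}2+C(\sigma^2N+\sqrt N).
$$
Choose $k=\lceil2\Lambda\rceil\le L$. The first term is $O(\sigma^2N)$, and the second is at most $D\Lambda\le\chi N(\Lambda+C)$. Finally, $I(x^0;x^L)\le I(x^0;x^k)$. ∎

### 3.3 Critical initialisation with coupled layers

**Theorem 2:** *For each $\delta\in(0,1)$ there is $\sigma_0>0$ such that, for $0<\sigma\le\sigma_0$, all large $N$ and all $L\le\exp(c_{\delta,\sigma}N)$,*
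$$
\mathcal C_{N,L}(\sigma)\ge(1-\delta)\chi\Lambda .
$$
*This rate is attained with every mean equal to $\pm\sigma$.*

Capacity is nondecreasing in $\sigma$ and at most $\ln2$. Theorems 1 and 2 therefore show that it has order $\sigma^2\ln(2/\sigma)$ for every $\sigma\in(0,1]$, at all depths from $2\Lambda$ to an exponential in $N$.

Almost all neurons will carry about $\chi N$ real numbers at unit gain. This uses nearly the whole gain budget, so these neurons cannot also remove noise. A small remaining fraction converts each number to digits, corrects errors and converts back, at regular intervals. Set
$$
\eta=\sigma\Lambda^2,\qquad T=\lceil\Lambda^{16}\rceil,\qquad B=\big\lfloor\log_2\big(1/(T^3\eta)\big)\big\rfloor .
$$
These are the noise tolerance, the storage time and the number of bits per stored number. Note that $B\ln2=\Lambda-O(\ln\Lambda)$.

Each even layer contains disjoint groups of neurons, of two sizes.

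- There are $n_1=mT$ *cells* of $r_1=\lceil(1+4/\Lambda)/\chi\rceil$ neurons, where $m=\lfloor(1-1/\Lambda)N/(r_1T)\rfloor$. Thus $n_1=(1-O(1/\Lambda))\chi N$.
- There are $n_2=\lfloor N/(\Lambda r_2)\rfloor$ *units* of $r_2=\lceil\Lambda^8/\sigma^2\rceil$ neurons.

Each group has a value and a response function.

| Group | Value | Response $g(s)$ |
|---|---|---|
| cell | average activity | $\psi(s)=\phi(s/\kappa)$ |
| sign unit | average activity | $\phi(\Lambda s)$ |
| linear unit | $\Lambda\times$ average activity | $s$ |

A *step* is two layers, and a *location* is a group in a given even layer. A *wiring* gives each location an input $s$. This is a constant plus a combination, with coefficients in $[-1,1]$, of at most two values from the previous even layer. Each value may be used at most twice. An input that involves a cell must equal that cell's value, and must belong to a cell or a linear unit.

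Fix a number $\bar q\in[0,64/T^2]$. An even layer is *calibrated* if the mean square $q$ of its cell values satisfies $|q-\bar q|\le\sqrt T\eta$.

**Claim 3:** *For every wiring there are random means in $[-\sigma,\sigma]$ and random biases with the following property. For every $x^0$, a random set of locations can be declared faulty so that:*

*(i) Any $j$ given locations are all faulty with probability at most $p^j$, where $p=e^{-c\Lambda^4}$.*

*(ii) A location that is not faulty has value*
$$
g(s+\epsilon)+\epsilon',\qquad |\epsilon|,|\epsilon'|\le3\eta. \tag{2}
$$
*For a linear unit, (ii) assumes $|s|\le2$. If the input is a cell, it assumes that $|s|\le9/T$ and that the previous even layer is calibrated.*

The proof is in Appendix A. The odd layer spreads the values through a random sign matrix, and the even layer gathers them through its transpose. Since $\psi'(0)=1$, the cells are critical. Transposes have been used as approximate inverses by Arora et al. (2015), and in one-bit estimation by Plan et al. (2017).

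Say that a sign unit *holds* $a\in\{\pm1\}$ if its value is within $4\eta$ of $a$. The inputs $\pm v_1$ and $v_1+v_2\mp1$ give copy, NOT, AND and OR gates. Values of sign units always lie in $[-1,1]$. Hence a gate that is not faulty holds the correct output whenever its correctly held inputs determine that output, whatever its other input does. We insert copy gates wherever they are needed for delays and fan-out.

**Claim 4:** *There is an arrangement of $T$ cells and $O(\Lambda^6)$ units, called a lane, that accepts a word $a\in\{\pm1\}^B$ at every step and returns a word a fixed number of steps later. Its wiring uses an independent uniform mask $\zeta\in\{\pm1\}^B$ for each entry time. Suppose the word is held on entry and meets no faulty location. Then, as long as all earlier layers are calibrated:*

*(i) In the $j$th cell it produces the value $v_j(a\zeta)+O(T\eta)$, where $a\zeta$ is the coordinatewise product and $v_j$ is a fixed function with $|v_j|\le8/T$.*

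*(ii) It is held again on exit.*

The proof is in Appendix B. We call $v_j(a\zeta)$ the *nominal value* of the cell, and choose $\bar q$ to be the average of $v_j(a)^2$ over $j$ and $a$. The gain of the cells depends on $q$, and the masks make $q$ predictable whatever is stored.

The remaining errors are removed by an expander code (Sipser & Spielman, 1996), as in the memories of Taylor (1968) and Chilappagari & Vasić (2007). In the next statement a wire is *wrong* if it does not hold its intended bit.

**Claim 5:** *For each $\delta$ there is $\alpha>0$ for which the following circuits on $w$ wires exist, with depth $O_\delta(1)$.*

- *For all large $w$, a decoder for a binary linear code of length $w$ and rate at least $1-\delta/2$. Its intended input and output are the same codeword.*
- *For all $w\ge1$, a restorer. Its intended input and output are the same constant word.*

*In the absence of faults, if $k\le\alpha w$ inputs are wrong, then at most $k/4$ outputs are wrong. These outputs lie in a set of size at most $k/4$ that depends only on the set of $k$ possibly wrong inputs.*

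The standard proof is recalled in Appendix C.

*Proof of Theorem 2:* Divide the $m$ lanes into *rings* of $w$ lanes. Here $w=m$, but Appendix D will use a smaller $w$. A *block* is a list of $w$ words whose $B$ bit planes are codewords. A block leaving the lanes of a ring passes through the decoder, plane by plane, and then re-enters them. The lanes and decoders use $O(m\Lambda^6)+O_\delta(mB)$ units, which is less than $n_2/2$ for small $\sigma$.

At least $T$ blocks circulate in each ring. The number of message bits is thus at least
$$
(1-\delta/2)\,n_1B\ \ge\ (1-3\delta/4)\,\chi N\Lambda/\ln2 . \tag{3}
$$
To encode a message as $x^0$, feed in its blocks during one revolution, and evaluate (2) with $\epsilon=0$, using $\epsilon'$ only to round to attainable values.

Two kinds of event must be excluded. First, consider one revolution of one block, through the decoder and then the lanes. Call a position *hit* if there is a fault in the part of the decoder that feeds it, or on its passage through its lane. The revolution involves $O_\delta(Tw)$ locations, and each affects $O_\delta(1)$ positions. More than $\sigma^2w$ hits therefore require at least $j=\lceil c_\delta\sigma^2w\rceil$ faults. For small $\sigma$, this has probability at most
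$$
\binom{C_\delta Tw}{j}p^j\le(C'_\delta Tp/\sigma^2)^j\le e^{-j}.
$$

Second, the cells of one layer carry independent masks, and their intended words do not depend on the masks. By Hoeffding's inequality, the mean square of their nominal values is within $\eta$ of $\bar q$, except with probability $2e^{-2\eta^2n_1}$.

Suppose that neither event ever occurs. We show by induction on time that every even layer is calibrated, and that every block leaves the lanes with at most $2\sigma^2w$ wrong words.

The decoder reduces $2\sigma^2w$ possibly wrong positions to $\sigma^2w/2$, and these positions are the same for all bit planes. Hits add at most $\sigma^2w$. By Claim 4, every other word passes correctly, which preserves the bound on wrong words.

The same count shows that, in the next even layer, all but a fraction $2\sigma^2$ of the cells are within $O(T\eta)$ of their nominal values. These values are $O(1/T)$, so
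$$
|q-\bar q|=O(\eta+\sigma^2)\le\sqrt T\eta .
$$
This completes the induction.

Given $x^L$, run the chain for one more revolution, read each block as it leaves the lanes, and decode it without noise. A union bound shows that this recovers the message, except with exponentially small probability, when $L\le\exp(c_{\delta,\sigma}N)$.

Now replace each mean $\mu\in[-\sigma,\sigma]$ by an independent random element of $\{\pm\sigma\}$ with expectation $\mu$. The joint law of the encoder, biases and sampled weights does not change. Some realisation of the encoder and parameters thus has vanishing error probability on a uniform message. Fano's inequality and (3) finish the proof. ∎

### 3.4 Computation at capacity

A *program* on $n$ bits of length $\tau$ is a list of $\tau$ instructions. Each overwrites a specified bit with a specified Boolean function of two specified bits. The input is the initial memory, and the output is the final value of the first bit.

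The network receives its input through an *encoder*, a random map $\{\pm1\}^n\to\{\pm1\}^N$ whose law does not depend on the program. The parameters may be random and correlated with the encoder, but both are independent of the input. The network's output is the first neuron of its last layer.

**Theorem 3:** *Let $\delta\in(0,1)$, let $\sigma\le\sigma_0(\delta)$, and let $N$ be large. Put $n_*=\chi N\log_2(1/\sigma)$.*

*(a) If $n\le(1-\delta)n_*$, there is an encoder with the following property. Every program on $n$ bits of length $1\le\tau\le\exp(c_{\delta,\sigma}N^{1/3})$ is computed by a random network of depth $O_{\delta,\sigma}(\tau\ln N)$ with all means $\pm\sigma$. On each input the error probability is at most $\exp(-c_{\delta,\sigma}N^{1/3})$.*

*(b) If $n=\lceil(1+\delta)n_*\rceil$, then for every encoder there is a program on $n$ bits of length $\exp(O(\ln^2N))$ with the following property. Every network of width $N$ and polarisation at most $\sigma$, of any depth, errs on a uniform input with probability at least $\delta/40$.*

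The proof is in Appendix D. The weights are sampled only once, so in (a) a single sampled binary network is correct on almost all inputs from any given distribution.

A deterministic binary network of width $n$ is a program on $2n+O(\ln n)$ bits. By (a), it can be simulated in width $O_\sigma(n)$, with a polynomial increase in depth. This holds for every $\sigma\in(0,1]$, because a network built for a smaller polarisation can be randomised to have means $\pm\sigma$.

## 4 Discussion

The rapid loss of signal in stochastic binary networks can be avoided by coupling the layers, and means near $\pm1$ are not needed for signals to reach exponential depth. Weak polarisation instead costs width. For small $\sigma$, one reliable bit of memory needs $(1+o(1))\,\pi/(2\sigma^2\log_2(1/\sigma))$ neurons, and no training procedure can lower this while keeping the polarisation at $\sigma$. The mean field slope $\chi$ remains the relevant quantity, as the fraction of directions that can be made critical.

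These results concern what the model can transmit and compute. We have not shown that gradient descent on a surrogate finds such parameters. Inputs are supplied in coded form, and the constants in the construction are far from practical. The coupling of Appendix A, which pairs a sign matrix with its transpose on groups of about $1/\chi$ neurons, is simple enough to try as an initialisation on its own. The exact capacity at fixed $\sigma$ remains open, including whether it tends to $\ln2$ as $\sigma\to1$.

## A Derivation of the two-layer propagation rule

We prove Claim 3. Condition on everything up to an even layer, and let $y_k\in[-1,1]$ be the average activity of group $k$. All random choices below are made afresh at each step. Unspecified means are zero.

### A.1 Spreading and gathering

Treat cells and units separately. Consider a family of $n_0$ groups of size $r_0$, and assign to it $n_0r_0$ neurons of the odd layer, called *relays*. Relay $i$ has independent uniform signs $U_{ik}$ and an independent bias $\beta_i$. Its mean weight from each neuron of group $k$ is $\mu_0U_{ik}$, where $0<\mu_0\le\sigma$. Its mean field is then
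$$
\beta_i+\omega\sum_kU_{ik}y_k,\qquad \omega=\mu_0r_0/\sqrt N .
$$
In both applications $n_0\omega^2=O(1)$, and $\omega\to0$ as $N\to\infty$. Write $x'_i$ for the relay outputs, and put
$$
R_k=\frac1{n_0r_0\omega}\sum_iU_{ik}x'_i .
$$

**Mean.** Let $t'$ be the mean field of relay $i$ without its $k$th term. Move $U_{ik}$ continuously from $-1$ to $1$ and integrate the derivative in Claim 1. Given the bias and the other signs, this yields
$$
\mathbb E[U_{ik}x_i']=\omega\big(y_k\phi'(t')+O(\sigma^2+\omega)\big).
$$
Replacing the other signs by Gaussians one at a time changes $\mathbb E\phi'(t')$ by $O(n_0\omega^3)$. Restoring a Gaussian $k$th term changes it by $O(\omega)$. So for large $N$, with $Z$ a standard Gaussian,
$$
\mathbb ER_k=y_k\,\mathbb E\phi'(\beta+\omega\|y\|Z)+O(\sigma^2). \tag{4}
$$

**Fluctuations.** For a unit vector $\theta$, the variables $x_i'\sum_k\theta_kU_{ik}$ are independent over $i$. Each has the absolute value of a Rademacher sum, so its sub-Gaussian norm is $O(1)$. Hence the vector $R-\mathbb ER$ has sub-Gaussian norm
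$$
O\big(1/(\omega\sqrt{n_0r_0})\big). \tag{5}
$$

**Cost.** A neuron in the next even layer can be given the mean field $\sum_kc_kR_k$ using means of absolute value at most
$$
\|c\|_1\sqrt N/(n_0r_0\omega). \tag{6}
$$

### A.2 Cells and units

For cells take $\mu_0=\sigma$ and $\beta=0$, and put $\gamma=n_1\omega^2$. Then
$$
\kappa^2\gamma=\chi r_1\cdot n_1r_1/N\in[1+1/\Lambda,\,2].
$$
The expectation in (4) equals $\kappa/\sqrt{1+\gamma q}$. Estimate the value of cell $k$ by $\hat v_k=\sqrt{1+\gamma\bar q}\,R_k/\kappa$. Then
$$
\mathbb E\hat v_k=y_k+O\big(|y_k||q-\bar q|+\sigma^2\big).
$$
This bias is at most $\eta$ when the layer is calibrated and $|y_k|\le9/T$. By (5), the fluctuations have sub-Gaussian norm $O(\sigma)$. By (6), the field $\hat v_k/\kappa$ needs means of size
$$
\sigma\,\frac{\sqrt{1+\gamma\bar q}}{\kappa^2\gamma}\le\sigma .
$$
This inequality is where the constant $2/\pi$ enters the construction.

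For units take $\omega=n_2^{-1/2}$, so that $\mu_0=\sqrt N/(r_2\sqrt{n_2})\le2\sigma\Lambda^{-7/2}$. Take $\beta$ uniform on $[-\Lambda,\Lambda]$. Since $\omega\|y\|\le1$, the expectation in (4) is
$$
\Lambda^{-1}\phi\Big(\Lambda\big/\sqrt{1+\omega^2\|y\|^2}\Big)=\Lambda^{-1}+O(\sigma^2).
$$
Estimate the value of a sign unit by $\hat v_k=\Lambda R_k$, and that of a linear unit by $\hat v_k=\Lambda^2R_k$. The bias is $O(\Lambda^2\sigma^2)\le\eta$. By (5), the fluctuations have sub-Gaussian norm $O(\Lambda^2/\sqrt{r_2})=O(\sigma)$. The cost (6) equals $\|c\|_1\mu_0$, which is at most $\sigma$ whenever $\|c\|_1\le2\Lambda^3$.

### A.3 The next even layer

Let $\hat s$ be the input of a location with each value replaced by its estimate. Give the neurons of that location the following mean fields:

- $\hat s/\kappa$ for a cell;
- $\Lambda\hat s$ for a sign unit;
- $\hat s+\beta'$ for a linear unit, with independent biases $\beta'$ uniform on $[-\Lambda,\Lambda]$.

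By A.2 and the restriction on wirings, all means lie in $[-\sigma,\sigma]$.

Given the relay outputs and the signs $U$, these neurons are independent. By Claim 1, the expected value of the location is within $O(\Lambda\sigma^2)\le\eta$ of $g(\hat s)$. For linear units this uses
$$
\Lambda\,\mathbb E\phi(s+\beta')=\tfrac12\int_{\Lambda-s}^{\Lambda+s}\phi(t)\,dt=s+O(\sigma^2),\qquad|s|\le3 .
$$

Declare a location faulty if $|\hat s-\mathbb E\hat s|>\eta$, or if its value differs by more than $\eta$ from the conditional expectation just considered. Part (ii) follows.

For part (i), the linear part of the map from values to inputs has operator norm at most $2$. The vector $\hat s-\mathbb E\hat s$ therefore has sub-Gaussian norm $O(\sigma)$. If $j$ given coordinates all exceed $\eta$ in absolute value, one of their $2^j$ signed sums exceeds $j\eta$. This has probability at most $2^je^{-cj\eta^2/\sigma^2}$.

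Faults of the second kind are conditionally independent, and each has probability at most $2e^{-c\Lambda^4}$ by Hoeffding's inequality. Summing over the kind of each fault gives $(4e^{-c\Lambda^4})^j$. This bound holds for every state of the previous even layer, calibrated or not, so it multiplies across steps. Decreasing $c$ absorbs the factor $4$. ∎

## B Construction of a lane

We prove Claim 4. As in Siegelmann & Sontag (1995), a word is stored in the digits of a real number. For a word $a$ of any length, put $\nu(a)=\sum_ia_i2^{-i}$. The mask is applied on entry and removed on exit by copy and NOT gates. Below, $a$ denotes the masked word.

**Compensating the nonlinearity.** Since $\psi(z)=z+O(z^3)$, its inverse is holomorphic near $0$ and satisfies $|\psi^{-1}(z)|\le|z|(1+C|z|^2)$. For large $T$ we have $(1+64C/T^2)^T\le2$. So the first $T$ iterates of $\psi^{-1}$ map the disc of radius $4/T$ into the disc of radius $8/T$. The function
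$$
G(z)=\psi^{-T}(z/T)
$$
is thus holomorphic and bounded by $8/T\le1$ on $|z|\le4$. Its $j$th Taylor coefficient is at most $4^{-j}$ in absolute value.

Truncate the series at degree $O(\Lambda)$, and apply Horner's rule in fixed-point arithmetic with $O(\Lambda)$ digits. This is a Boolean circuit of size $O(\Lambda^3)$. From $a$ it computes a word $a'$ of length $O(\Lambda)$ with
$$
|\nu(a')-G(\nu(a))|\le\eta.
$$
Making the circuit layered with fan-out two takes $O(\Lambda^6)$ sign units.

**Writing.** Starting from $0$, linear units apply $v\mapsto(v+a'_i)/2$, from the last digit to the first. The errors sum geometrically, so the result is $G(\nu(a))+O(\eta)$.

**Storing.** This value passes through $T$ cells in turn. Define $v_j(a)=\psi^j(G(\nu(a)))$. Then $|v_j|\le8/T$ and $v_T(a)=\nu(a)/T$. Since $\psi$ is $1$-Lipschitz, induction on (2) shows that the $j$th cell has value $v_j(a)+O(j\eta)$. This stays within $[-9/T,9/T]$, because $T^2\eta\to0$ as $\sigma\to0$.

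**Reading.** A linear unit takes over the value. Suppose that $a_1,\dots,a_{j-1}$ have been recovered, and that a linear unit has the residual value
$$
v=T^{-1}\sum_{i\ge j}a_i2^{-i}+O(T\eta).
$$
Since $2^{-B}\ge T^3\eta$, we have $a_jv\ge T^2\eta/2$. For $s\ge12\eta$ and small $\sigma$,
$$
\phi(\Lambda(s-3\eta))-3\eta\ge\min(2s,\tfrac12).
$$
A chain of $O(\Lambda)$ sign units fed with $v$ therefore ends by holding $a_j$. Meanwhile linear units carry $v$, and then subtract $a_j2^{-j}/T$.

All $B$ digits are found in $O(\Lambda^2)$ steps. These steps add a total error $O(\Lambda^2\eta)$ to the residual, which preserves the bound $O(T\eta)$. Carrying the recovered digits takes $O(\Lambda^3)$ units.

Every stage of this procedure has its own groups in every even layer. A new word can thus enter at each step, and different words use disjoint locations. ∎

## C Decoders and restorers

We prove Claim 5, using the following standard fact (Sipser & Spielman, 1996; Capalbo et al., 2002). For each $\delta$ there are $d\ge9$ and $\alpha>0$ such that, for all large $w$, some bipartite graph has these properties:

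- It has $w$ left vertices of degree $d$, and at most $\delta w/2$ right vertices of degree $O_\delta(1)$.
- Every left set $X$ with $|X|\le2\alpha w$ has a neighbourhood $\Gamma(X)$ of size at least $\frac{31}{32}d|X|$.

Implement majority as an OR of ANDs over all subsets of size $\lfloor d/2\rfloor+1$. It holds the right output whenever more than half of its inputs hold that bit. Let $E$ be the set of possibly wrong inputs, with $1\le|E|\le\alpha w$. The case $E=\emptyset$ is immediate.

**Decoder.** The code consists of the words whose product over the neighbours of each right vertex is $1$. Each such check estimates a bit by the product of its other bits, and the output is the majority of the $d$ estimates. Wrong outputs lie in the set $E'$ of positions at least half of whose checks contain another position from $E$.

Suppose $|E'|>|E|/4$. Choose $E''\subseteq E'$ with $|E|/4<|E''|\le|E|$, and put $X=E\cup E''$. The number of edges from $X$ to checks with at least two neighbours in $X$ is at most
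$$
2\big(d|X|-|\Gamma(X)|\big)\le d|E|/8.
$$
It is also at least $d|E''|/2$, a contradiction.

**Restorer.** This is the compressor of Pippenger (1985). Identify the right vertices with distinct inputs, and let each left vertex output the majority of its neighbours. Let $X$ be any set of at most $|E|$ outputs, each with at least $d/2$ neighbours in $E$. Then $\frac{31}{32}d|X|\le|E|+d|X|/2$, so $|X|\le|E|/4$. Hence there are at most $|E|/4$ such outputs in all. For the finitely many small $w$, use the identity, and decrease $\alpha$ so that $\alpha w<1$. ∎

## D Computation

### D.1 Proof of Theorem 3(a)

Let $w$ be the largest power of two that is at most $N^{1/3}$. Decrease $m$ to a multiple of $w$, which affects none of the estimates. Store the program's memory in the rings of Section 3.3, with the code in systematic form. We process a bounded number of blocks at a time, as in Gottesman (2014), using the multiplexing of von Neumann (1956).

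A *bundle* is a set of sign units intended to hold the same bit. It is *good* if at most a fraction $\alpha/2$ of them are wrong. We use three operations, each followed by the restorer: duplicating every unit, discarding half of the units, and applying a gate unit by unit.

Suppose the input bundle is good or, for a gate, that the good inputs determine the output. Without faults, the wrong fraction is at most $\alpha$ before the restorer and at most $\alpha/4$ after it. An operation with output size $u$ has $O_\delta(u)$ locations, and each fault affects $O_\delta(1)$ outputs. The result is therefore good unless the operation contains at least $\lceil c_\delta u\rceil$ faults, in which case we say that it *fails*. By Claim 3(i), distinct operations of sizes $u_1,u_2,\dots$ all fail with probability at most
$$
\prod_i(C_\delta p)^{\lceil c_\delta u_i\rceil}. \tag{7}
$$
In particular, an operation of size at least $w$ fails with probability at most $e^{-c_\delta w}$.

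Now expand each bit of a block from size $1$ to size $w$ by repeated duplication, or shrink it by repeated halving. Sum (7) over the choice of bit and size at each position. Any $j$ given positions then all suffer a failure with probability at most $(C_\delta Bp)^j$. With $j=\lceil\sigma^2w\rceil$, the probability that more than $\sigma^2w$ positions suffer one is at most
$$
\binom wj(C_\delta Bp)^j\le e^{-j}.
$$
Exclude these events, along with those of Section 3.3. An instruction is executed as follows.

1. Copy the at most three blocks involved as they leave their lanes, and expand them. Each now has at most $3\sigma^2w\le\alpha w$ positions containing a bundle that is not good.
2. Apply the decoder to the bundles $O(\ln w)$ times. By Claim 5, all bundles become good.
3. Compute whether the target bit changes. If so, multiply its bit plane by the corresponding generator of the code. This is a fixed circuit of depth $O(\ln w)$.
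4. Shrink the updated block, timed so that it enters the lanes in place of its old version. Bundles that must wait are copied and restored at full size.

The new block enters with at most $\sigma^2w$ wrong words, and leaves with at most $2\sigma^2w$. The intended contents of the rings still do not depend on the masks. The induction of Section 3.3 therefore continues to apply. Each instruction takes $O_{\delta,\sigma}(\ln N)$ steps and uses $O_{\delta,\sigma}(w^2)=o(N)$ units.

At the end, obtain a good bundle for the output bit by steps 1 and 2, and duplicate it up to size $w^2$. Give the output neuron the mean weight $\sigma$ from each neuron of this bundle. Its mean field has the correct sign and size at least $c_\sigma N^{1/6}$. By Hoeffding's inequality, it errs with probability at most $\exp(-c_\sigma N^{1/3})$.

A union bound over $O_{\delta,\sigma}(\tau N\ln N)$ events gives the stated error probability. The means are made equal to $\pm\sigma$ as before. ∎

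### D.2 Proof of Theorem 3(b)

Reserve $O(\ln^2N)$ bits as workspace. Identify the remaining $n'$ bits with an element $z$ of the field $\mathbb F_{2^{n'}}$. Put $t=N^2$. Let $f(z)\in\{\pm1\}$ be the first bit of $P(z)$, where $P$ is a uniformly random polynomial of degree less than $2t$. The values of $f$ are uniform and $2t$-wise independent.

Field multiplication is bilinear over $\mathbb F_2$, so it has circuits of depth $O(\ln N)$. Product and sum trees then compute $f$ in depth $O(\ln^2N)$. Evaluating this circuit recursively, as a formula, fits in the workspace and takes $\exp(O(\ln^2N))$ instructions.

Fix a realisation of the encoder and a network. Let $k=\lceil2\Lambda\rceil$. Put $y=x^k$ if $L\ge k$, and otherwise let $y$ be the output bit. In both cases the output is a randomised function of $y$. With $\theta=\delta/3$, Theorem 1 gives
$$
I(z;y)\le(1-\theta)n'\ln2
$$
for small $\sigma$ and large $N$. This is trivial when $y$ is a single bit.

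Call a pair $(z,y)$ *light* if $\mathbb P(z\mid y)\le2^{-\theta n'/2}$. For each $y$, at most $2^{\theta n'/2}$ values of $z$ are not light. Measuring entropy in bits,
$$
\theta n'\le H(z\mid y)\le1+n'\,\mathbb P(\text{light})+\theta n'/2 ,
$$
so $\mathbb P(\text{light})\ge\theta/3$. Define
$$
Z_y=\sum_{z:\,(z,y)\text{ light}}f(z)\,\mathbb P(z\mid y).
$$
Every prediction of $f(z)$ from $y$ errs with probability at least $\frac12\big(\mathbb P(\text{light})-\mathbb E_y|Z_y|\big)$.

The $2t$th moment of $Z_y$ is the same as for fully independent signs. Khintchine's inequality thus gives $\mathbb E_fZ_y^{2t}\le(2t\,2^{-\theta n'/2})^t$. By the inequalities of Jensen and Markov,
$$
\mathbb P_f\big(\mathbb E_y|Z_y|>\theta/6\big)\le\big(72\,t\,\theta^{-2}\,2^{-\theta n'/2}\big)^t\le\exp(-c_{\delta,\sigma}N^3). \tag{8}
$$
Outside this event the error is at least $\theta/12=\delta/36$, whatever the layers after $k$ are.

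It remains to cover all choices of the first $k$ layers. Round their means towards zero to multiples of $N^{-3}$. This preserves the polarisation bound, and changes the law of $(z,y)$ by at most $k/N$ in total variation. Each bias has only $N+2$ inequivalent values. There are therefore $\exp(O(kN^2\ln N))$ rounded choices, and (8) survives a union bound over them.

So for each realisation of the encoder, a random $f$ forces error at least $\delta/36-k/N$ on every network, with probability $1-o(1)$. By Fubini's theorem, some fixed $f$ does so for a set of encoder realisations of probability $1-o(1)$. For large $N$, the overall error probability is at least $\delta/40$. ∎
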